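# TWO SCALED SIMPLEX VARIANTS WITH A SUBQUADRATIC EXPECTED NUMBER OF PIVOT STEPS ON HIGHLY UNBALANCED SIGN-INVARIANT LINEAR PROGRAMS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give two randomized pivoting algorithms for linear programs with $d$ variables and $m$ matrix constraints. The data are assumed to be in general position, with a distribution that is invariant under reversing any of the matrix constraints. Nothing is assumed about condition numbers or bit lengths. Both algorithms begin with a strongly polynomial rescaling, which does not see the senses of the inequalities and is not counted among the pivots.

The first algorithm pivots in the manner of the Simplex method for quadratic programming. For $m\ge 200(d+1)$ it takes $O(d+d^2e^{-m/(108d)})$ pivots on the average, which is $O(d)$ once also $m\ge108\,d\ln d$. The second makes only ordinary Simplex pivots, on auxiliary linear programs. For $m\ge303(d+1)\ln(d+1)$ it takes $O(d^{3/2}\ln^{7/4}(d+1))$ pivots on the average. The best previous bound for general sign-invariant data is $O(\min(m,d)^2)$. Corresponding results hold for $d\gg m$ under sign changes of columns. When $m$ and $d$ are of the same order, we do not improve on the quadratic order.

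## 1. Introduction

The Simplex method can take exponentially many pivots [KM], although in practice the number grows about linearly with the dimensions. Among the probabilistic models proposed to explain this, the sign-invariant models assume the least about the numbers in the problem. The hyperplanes are essentially arbitrary, and only the senses of the inequalities need be random.

Consider a program with $d$ nonnegative variables and $m$ further constraints. Adler [A] and Haimovich [H] proved that parametric paths have linear average length in a sign-invariant model, but left open the cost of reaching a first vertex. Adler, Karp and Shamir [AKS1] bounded the average cost of a complete algorithm by a function of $d$ alone. Their bound is $(d+1)2^{d+1}$ when the $m$ constraints are reversed at random, and $2(d+1)1.5^d$ when the signs of the columns are random too. With random signs in both rows and columns, Adler, Karp and Shamir [AKS2], Todd [To], and Adler and Megiddo [AM] then obtained $O(\min(m,d)^2)$ for a lexicographic variant. For independent, identically distributed symmetric entries, that variant really needs order $\min(m,d)^2$ pivots, however large the other dimension is [AM].

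To our knowledge the quadratic bound has not been improved for general sign-invariant data. The analyses of Borgwardt [Bo], smoothed analysis [ST], [BH], and the analysis in [BBHK] rest on rotational symmetry, on noise in the matrix, or on bounds for geometric parameters. A sign-invariant program need have none of these. The recent strongly polynomial algorithms for linear programming (see [SP] and its references) do not give pivot bounds of this order.

In this paper we go below the quadratic bound when one dimension is much larger than the other. We assume random signs in the rows only, as in Theorem 1 of [AKS1], together with general position. We obtain two bounds on the expected number of pivots, for two randomized algorithms.

* The *Equation-By-Equation* algorithm needs $O(d+d^2e^{-m/(108d)})$ pivots if $m\ge200(d+1)$ (Theorem 1). This is $o(d^2)$ when $d$ and $m/d$ both tend to infinity, and linear if also $m\ge108\,d\ln d$. Its auxiliary objective is quadratic, so its iterates are not vertices.
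* The *Parametric Big-M* algorithm needs $O(d^{3/2}\ln^{7/4}(d+1))$ pivots if $m\ge303(d+1)\ln(d+1)$ (Theorem 2). It uses only ordinary Simplex pivots, on auxiliary linear programs.

Both algorithms first rescale the rows by Forster's transformation [F]. This step takes strongly polynomial time and is independent of the random signs. We do not count it among the pivots. It does not make the bases well conditioned, but it leaves a random half of the rows with very few small singular values, and that is enough.

We end by discussing the limits of these results. In particular, the case where $m$ and $d$ are comparable remains open.

## 2. Preliminaries

We consider the program
$$
(P)\qquad \min c^Tx\quad\text{s.t.}\quad Ax\ge b,\ x\ge0,\qquad A\in R^{m\times d}.
$$
Put $D:=d+1$ and $\Delta:=\min(m,d)$, and let $r_1,\dots,r_m\in R^D$ be the rows of $[A,b]$. The data are in *General Position* (GP) if any $D$ of these rows are linearly independent. We assume GP through Section 8.

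A set used as a subscript selects rows or coordinates. We write $|\cdot|$ for the Euclidean norm, $e_j$ for the unit vectors and $\mathbf 1$ for the vector of ones. Computations, including square roots and sampling, are exact. All constants hidden in $O(\cdot)$ are absolute.

A *positive dependency* is a nonzero vector $y\ge0$ with $\sum y_ir_i=0$. Both algorithms search for one.

**Lemma 1:** If a positive dependency exists, then $(P)$ is infeasible and its dual is feasible and unbounded. Given the dependency, certificates for these statements are obtained in $D$ pivots.

**Proof:** By GP the support of $y$ has more than $D$ elements, and any $D$ of them index a basis of $R^D$. Express a given vector in this basis and add a large multiple of $y$ to the coefficients. This writes the vector as a nonnegative combination of the rows. The vector $(0,1)$ gives a Farkas certificate for $(P)$, which is also an improving ray of the dual. The vector $(c,0)$ gives a feasible point of the dual. ∎

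Write $r_i=s_iu_i$, where $s_i=\pm1$ and the first nonzero coordinate of $u_i$ is positive. A *block* is a set of $n=KD$ rows, where $K$ is a positive integer. Within a block we number the rows $1,\dots,n$.

**Lemma 2:** From $u_1,\dots,u_n$ alone one can compute, in a number of operations polynomial in $n$, numbers $t_i>0$ and a nonsingular matrix $L$ such that the vectors $v_i:=t_iLu_i$ satisfy
$$
\sum_{i=1}^n v_iv_i^T=I,\qquad |v_i|^2\le 2/K. \tag{1}
$$

**Proof:** We use Theorem 2.4 of Dadush and Ramachandran [DR], with all marginals equal to $D/n$. Given vectors spanning $R^D$ and $\varepsilon>0$, their deterministic algorithm takes $\mathrm{poly}(n,\log(1/\varepsilon))$ operations. It returns either a set $T$ with $|T|D/n>\operatorname{rank}\{u_i:i\in T\}$, or weights $t_i^2>0$ such that each number
$$
t_i^2u_i^T\Big(\sum_jt_j^2u_ju_j^T\Big)^{-1}u_i
$$
is within $\varepsilon$ of $D/n$. GP excludes the first outcome. Take $\varepsilon=1/K$ and $L=(\sum_j t_j^2u_ju_j^T)^{-1/2}$. ∎

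Let $V$ be the $n\times D$ matrix with rows $v_i^T$. Any $D$ of its rows are independent. A positive dependency among the vectors $s_iv_i$ becomes one among the $r_i$ when its coordinates are multiplied by the $t_i$.

On rare occasions our algorithms turn to the following slow procedure.

**Completion Procedure:** For $k=n,n+1,\dots,m$, apply Phase I with Bland's rule [Bl] to
$$
\sum_{i\le k}y_ir_i=0,\qquad\sum_{i\le k}y_i=1,\qquad y\ge0,
$$
and stop when a solution is found. If none is found, solve $(P)$ and its dual by the two-phase method, using Bland's rule and one artificial variable.

## 3. The Equation-By-Equation Algorithm

A positive dependency must satisfy $D$ equations. The *Equation-By-Equation* (EBE) algorithm imposes them one at a time, keeping its solution as close as possible to a chosen *center* $p\in R^n$. This is the constraint-by-constraint idea of [AKS1], applied to the dual with a least-distance objective. The steps are the usual ones of quadratic programming, as in Wolfe [W] and Goldfarb and Idnani [GI].

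Fix a scaled block, and let $V^k$ consist of the first $k$ columns of $V$. For a set $B$ of at least $D$ rows define
$$
w^{B,k}:=p-V^kx,\qquad\text{where } x\in R^k \text{ minimizes } |p_B-V_B^kx|^2 .
$$
In particular $w^{B,0}=p$.

**Statement of a run with center $p$:**

*Stage 0:* Set $w\leftarrow p$ and $B\leftarrow\{i:s_ip_i>0\}$.

*Stage $k$* $(1\le k\le D)$: (Starts with $w=w^{B,k-1}$.) Move $w$ along a straight line towards $w^{B,k}$.

> *Case 1:* The target is reached and no coordinate has become zero. Go to Stage $k+1$.
>
> *Case 2:* A coordinate $w_i$ becomes zero. Remove $i$ from $B$ if it is in $B$, and add it otherwise. Continue Stage $k$ from this point, towards the new $w^{B,k}$.

*Stage $D+1$:* Output $y$, where $y_i=s_iw_i$ for $i\in B$ and $y_i=0$ otherwise.

The run *gives up* as soon as $|B|\le D+1$.

We count each occurrence of either case as one pivot. It consists of a ratio test and a change of one row or column in a least-squares problem. By updating the inverse of the Gram matrix it takes $O(nD)$ operations, like a Simplex pivot on the same rows.

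**Statement of the EBE Algorithm** (for $m\ge200D$):

Put $K:=\min\{\lfloor m/(2D)\rfloor,\lceil150\ln D\rceil\}$, so that $K\ge100$. Take the first $n=KD$ rows and the next $n$ rows as two blocks, and scale each by Lemma 2.

*Step 1:* Make a run on the first block with center $p=s$. Abandon it if Case 2 ever occurs.

*Step 2:* If Step 1 was abandoned, make a run on the second block with an independent standard Gaussian center.

*Step 3:* If that run gives up, use the Completion Procedure.

As soon as a positive dependency is found, finish by Lemma 1. Step 1 amounts to projecting the vector of ones on the space of dependencies, a test familiar from projection methods such as [Ch].

## 4. Proof of Validity

Suppose a run ends with $w=w^{B,D}$ and $s_iw_i>0$ for $i\in B$. The normal equations give $\sum y_is_iv_i=V_B^Tw_B=0$, so the output is a positive dependency. This settles Step 1. For Step 2 we show that the signs are maintained and that every stage is finite.

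Fix $k$. For $|B|\ge D$ and $0\le\theta\le\infty$ let $w^B(\theta):=p-V^kx$, where $x$ minimizes
$$
|p_B-V^k_Bx|^2+x_k^2/\theta .
$$
For $\theta=0$ this means that $x_k=0$. These curves have three properties.

**(a)** As $\theta$ goes from $0$ to $\infty$, the point $w^B(\theta)$ moves monotonically along the segment from $w^{B,k-1}$ to $w^{B,k}$.

To see this, minimize first over $x_1,\dots,x_{k-1}$. The minimizer is affine in $x_k$. The first term becomes $\kappa(x_k-x_k^*)^2$ plus a constant, where $\kappa>0$ and $x^*$ is the unpenalized minimizer. Hence $x_k=x_k^*\,\theta\kappa/(1+\theta\kappa)$.

**(b)** For $i\notin B$, the numbers $w_i^B(\theta)$ and $w_i^{B+i}(\theta)$ have the same sign. If they vanish, then $w^B(\theta)=w^{B+i}(\theta)$.

For $\theta>0$ let $H:=(V_B^k)^TV_B^k+e_ke_k^T/\theta$, and let $v^T$ be row $i$ of $V^k$. Let $x,x'$ be the minimizers for $B$ and $B+i$. Subtracting their normal equations gives $H(x'-x)=v\,w_i^{B+i}(\theta)$. Therefore
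$$
w_i^B(\theta)=(1+v^TH^{-1}v)\,w_i^{B+i}(\theta),
$$
and both claims follow. For $\theta=0$ use $k-1$ columns and no penalty.

**(c)** For almost every $p$, and for all $k$ and all $B$ with $|B|\ge D+2$, the vector $w^B(\theta)$ never has two zero coordinates, and it has none at $\theta=0$ or $\theta=\infty$.

Suppose coordinates $i$ and $j$ vanish together. By (b) they also vanish together for $B':=B\setminus\{i,j\}$. Then by (a) the point $(p_i,p_j)$ lies on a segment in the plane determined by $p_{B'}$. This has probability zero. In the same way, a zero at an endpoint forces $p_i$ to take a value determined by $p_{B\setminus\{i\}}$.

Now fix $p$ as in (c). We claim that during Stage $k$ we have $w=w^B(\theta)$ with $\theta$ increasing, and that between pivots $B=\{i:s_iw_i>0\}$.

By induction on $k$ this holds at the start of the stage, and by (a) it persists until Case 2 occurs, say at $\theta^*$. At that point exactly one coordinate $i$ vanishes, and $w_i^B(\theta)$ changes sign. By (b), the curve of the new set passes through the same point, and its coordinate $i$ changes sign in the same direction. The other coordinates keep their signs near $\theta^*$. So the claim holds just after $\theta^*$, unless the run gives up.

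Label a Case 2 pivot by $(k,B,i)$ if it occurs in Stage $k$ and passes between $B$ and $B+i$, in either direction. Here $i\notin B$ and $|B|\ge D+1$. The next lemma proves finiteness. It is the form that the counting argument of Adler [A] and Haimovich [H] takes in our setting.

**Lemma 3:** Fix $V$, and fix $p$ as in (c). The label $(k,B,i)$ can occur only if $w_i^{B,k-1}w_i^{B,k}<0$. It occurs for at most two of the $2^n$ sign vectors $s$, and at most once for each.

**Proof:** By (a), (b) and (c), the function $w_i^B(\theta)$ has at most one zero $\theta^*$, and it has one only if its end values differ in sign. Since $\theta$ increases strictly between pivots, a run uses the label at most once. For $j\ne i$ the number $w_j^B(\theta^*)$ is nonzero. If the label occurs, then $s_j$ equals the sign of this number for $j\in B$, and the opposite sign for $j\notin B+i$. Only $s_i$ is left free. ∎

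## 5. The Probabilistic Models

We use the terminology of [AKS1]. A distribution of $(A,b,c)$ is

* *Row Sign Invariant* (RSI) if it is unchanged when any set of rows of $[A,b]$ is negated;
* *Extended Column Sign Invariant* (ECSI) if it is unchanged when any set of columns of $A$ is negated together with the corresponding entries of $c$;
* *Extended Sign Invariant* (ESI) if it has both properties.

A model is GP if its data are in general position with probability one. This takes the place of the weak regularity of [AKS1], and is not implied by it. A model is *Strongly Regular* if, with probability one, every square submatrix of
$\begin{bmatrix}c^T&0\\A&b\end{bmatrix}$
other than the corner entry is nonsingular. Smale's spherically symmetric model [S] has all these properties.

We write $\rho_\Gamma(m,d)$ for the expected number of pivots of algorithm $\Gamma$. The expectation is over the data and the random choices of the algorithm.

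In a GP, RSI model we condition on $u_1,\dots,u_m$ and $c$. The signs $s_i$ are then independent and uniform, and the scaled matrices $V$ are fixed. The estimates of Sections 6 and 8 hold under this conditioning.

We shall also use the following known result.

**The quadratic bound [AKS2]:** In a strongly regular ESI model, the lexicographic constraint-by-constraint Simplex variant solves $(P)$ in at most $2(\Delta+1)^2$ pivots on the average.

## 6. Analysis of the EBE Algorithm

We begin with the Gaussian run. Fix $i$ and a set $B\not\ni i$ with $|B|\ge D+1$. Let $q_k\in R^n$ be the shortest vector that is supported on $B$ and satisfies $(V^k)^Tq_k=(V^k)^Te_i$. In particular $q_0=0$. The formula for a least-squares fit gives
$$
w_i^{B,k}=(e_i-q_k)^Tp .
$$
Let $\varphi_k$ be the angle between $e_i-q_{k-1}$ and $e_i-q_k$. Since $p$ is Gaussian, the sign change required in Lemma 3 has probability $\varphi_k/\pi$.

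The vector $q_k$ satisfies the conditions under which $q_{k-1}$ is shortest. Hence $q_k-q_{k-1}$ is orthogonal to $q_{k-1}$. It is also orthogonal to $e_i$. As $|e_i-q_{k-1}|\ge1$, we obtain
$$
\varphi_k<\pi/2,\qquad \varphi_k\le\tan\varphi_k\le|q_k-q_{k-1}|,\qquad \sum_{k=1}^D|q_k-q_{k-1}|^2=|q_D|^2 .
$$

For a set $S$ of at least $D$ rows and $i\in S$, define the *leverage*
$$
\ell_i(S):=v_i^T(V_S^TV_S)^{-1}v_i .
$$
The leverages in $S$ sum to $D$. Call $i$ *heavy* in $S$ if $\ell_i(S)>1/2$. With $S=B+i$, the Sherman–Morrison formula gives
$$
|q_D|^2=v_i^T(V_B^TV_B)^{-1}v_i=\frac{\ell_i(S)}{1-\ell_i(S)} .
$$
So, by the Cauchy–Schwarz inequality,
$$
\sum_{k=1}^D\varphi_k\le
\begin{cases}\sqrt{2D\,\ell_i(S)}&\text{if } i \text{ is not heavy in } S,\\ \pi D/2&\text{in all cases.}\end{cases}
$$

Let $h(S)$ be the number of heavy elements of $S$, with $h(S)=0$ if $|S|<D$. By Lemma 3, the expected number of Case 2 pivots is at most
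$$
2\cdot2^{-n}\sum_{|S|\ge D+2}\Big(\frac{\sqrt{2D}}{\pi}\sum_{i\in S}\sqrt{\ell_i(S)}+\frac D2\,h(S)\Big)
\le D\sqrt n+4D^2e^{-K/27}. \tag{2}
$$
Here we used $\sum_{i\in S}\sqrt{\ell_i(S)}\le\sqrt{nD}$ and Lemma C of the Appendix.

The run gives up only if it starts with $|B|\le D+1$, or if it uses a label $(k,B,i)$ with $|B|=D+1$. By Lemma 3 and Lemma A, this has probability at most
$$
(1+2nD)\,2^{n/8}\,2^{-n}\le2^{-3n/4},
$$
since $n\ge100D\ge200$. By Lemma B, Step 3 therefore contributes $O(1)$ to the expected number of pivots.

We turn to Step 1. Let $\Pi_k:=V^k(V^k)^T$. By (1) this is an orthogonal projection, and each of its rows has squared length at most $2/K$. Hoeffding's inequality gives
$$
\Pr\big[\,|(\Pi_ks)_i|\ge t\,\big]\le2e^{-Kt^2/4}. \tag{3}
$$
In Step 1 the set $B$ is the whole block, and $w^{B,k}=s-\Pi_ks$. If $|(\Pi_ks)_i|<1$ for all $i$ and $k$, then every target lies in the open orthant of $s$, and Case 2 never occurs. So Step 1 takes at most $D$ pivots, and it is abandoned with probability at most
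$$
\min\{1,\,2KD^2e^{-K/4}\}\le(2K)^{1/4}D^{1/2}e^{-K/16}.
$$

The two blocks have independent signs, so we may multiply (2) by the probability of reaching Step 2. The first term then becomes $O(K^{3/4}D^2e^{-K/16})$, which is $O(D^2e^{-K/27})$. Step 1, the Case 1 pivots of Step 2, and Lemma 1 add at most $3D$ pivots. The total is
$$
O(D+D^2e^{-K/27}).
$$
If $K=\lceil150\ln D\rceil$, then $D^2e^{-K/27}\le1$. Otherwise $K\ge m/(4d)-1$. We have proved:

**Theorem 1:** For every GP, RSI model with $m\ge200(d+1)$,
$$
\rho_{EBE}(m,d)=O\big(d+d^2e^{-m/(108d)}\big).
$$

**Corollary 1:** Under the assumptions of Theorem 1, if $0<\gamma\le1$ and $m\ge108\,\gamma\,d\ln d$, then $\rho_{EBE}(m,d)=O(d^{2-\gamma})$. If $d\to\infty$ and $m/d\to\infty$, then $\rho_{EBE}(m,d)=o(d^2)$.

## 7. The Parametric Big-M Algorithm

We next show that, for somewhat larger $m$, the quadratic bound can be beaten with ordinary Simplex pivots. The *Parametric Big-M* (PBM) algorithm solves two Phase I problems with random costs, raising the penalty on the artificial variables continuously.

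Assume $m\ge303D\ln D$ and put $K:=\lceil150\ln D\rceil$. Then two blocks of $n=KD$ rows are available. Scale the first block and put $z_i:=s_iv_i$ for $i\le n$. Let $N:=n+2D$, and let $z_{n+1},\dots,z_N$ be the *artificial* columns $\pm e_1,\dots,\pm e_D$.

Draw the following independently:

* costs $\lambda_1,\dots,\lambda_N$, each with density $e^{-(\lambda-1)}$ on $[1,\infty)$;
* a vector $g\in R^D$ with density $2^{-D}e^{-\|g\|_1}$.

Put $\Lambda:=\sum\lambda_i$, $X(y):=\sum_{i\le n}\lambda_iy_i$ and $Y(y):=\sum_{i>n}\lambda_iy_i$. Consider
$$
Q(g,M):\qquad \min X(y)+MY(y)\quad\text{s.t.}\quad\sum_{i=1}^Ny_iz_i=g,\quad y\ge0 .
$$

**Statement of the PBM Algorithm:**

*Step 1:* Start from the basis with columns $\operatorname{sign}(g_j)e_j$. Use the Parametric Objective Algorithm [GS] to follow the optimum of $Q(g,M)$ as $M$ increases from $1/\Lambda$ to $5\Lambda$. Do the same for $-g$. If neither final solution uses an artificial column, output their sum.

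*Step 2:* Otherwise consider the system $r_i^T\xi\ge\beta_i$, $\xi\in R^D$, where $i$ ranges over the second block and the $\beta_i$ are independent standard Gaussians. Give it an independent standard Gaussian objective. Bring it to the form $(P)$ by taking its first $D$ slacks as the variables, and apply the lexicographic variant of [AKS2]. If the system is infeasible, output the Farkas multipliers.

*Step 3:* Otherwise use the Completion Procedure.

The output of Step 1 or Step 2 is a positive dependency, and we finish by Lemma 1.

It remains to check that the paths in Step 1 are well defined. For $0<M\le1/\Lambda$, the multiplier vector $\xi$ of the starting basis has $|\xi|\le M\Lambda\le1$. Hence $z_i^T\xi\le1\le\lambda_i$ for $i\le n$. The nonbasic artificial columns have $z_i^T\xi<0$. So the starting basis is optimal for these $M$.

All costs are positive, so the path cannot end in a ray. With probability one every basic solution is nondegenerate. Each pivot then strictly decreases $Y$, and no basis is repeated.

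## 8. Analysis of the PBM Algorithm

We first fix the signs and average over $g$ and $\lambda$. The method is due to Bach and Huiberts [BH] and Bach, Black, Huiberts and Kafer [BBHK], and the use of exponential perturbations goes back to Kelner and Spielman [KS]. One shows that, on the average, a constant fraction of the bases are far from degenerate, and that there can be only few such bases. We prove the version we need.

Call a basis *efficient* if it is primal and dual feasible in $Q(g,M)$ for some $M\in(0,5\Lambda]$. Call it *sharp* if its basic variables are at least $1/(2D)$ and, for some $M\in(0,5\Lambda]$, its nonbasic reduced costs are at least $\min(1,M)/N$. We call such an $M$ a *witness*.

**Lemma 4:** For each basis $B$, $\Pr[B\text{ is sharp}]\ge e^{-2}\Pr[B\text{ is efficient}]$.

**Proof:** The conditions on the basic variables involve only $g$, and those on the reduced costs involve only $\lambda$. So we may treat them separately.

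The basis is primal feasible when $g$ lies in the cone $C$ of its columns. Its variables are at least $1/(2D)$ when $g\in C+a$, where $a:=\frac1{2D}\sum_{i\in B}z_i$. By (1), the sum of the non-artificial columns of $B$ has Euclidean norm at most $\sqrt D$, hence $1$-norm at most $D$. Thus $\|a\|_1\le1$, and
$$
\Pr[g\in C+a]\ge e^{-1}\Pr[g\in C].
$$

Now fix $\lambda_B$. This fixes the multipliers of $B$ as functions of $M$. Let $U\subseteq[1,\infty)^{N-D}$ be the set of nonbasic costs for which $B$ is dual feasible for some $M\in(0,5\Lambda]$. Adding $1/N$ to every nonbasic cost increases $\Lambda$, and raises every nonbasic reduced cost by at least $\min(1,M)/N$. So the condition for sharpness holds on $U+\mathbf 1/N$. That set has probability $e^{-(N-D)/N}\Pr[U]\ge e^{-1}\Pr[U]$. ∎

Let $W$ be the optimal value of $Q(g,5\Lambda)$, and let $Y_0$ be the value of $Y$ at the starting basis.

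**Lemma 5:** The number of sharp bases is at most $3+\sqrt{2DN\,(W+Y_0)\ln(5\Lambda^2)}$.

**Proof:** A sharp basis is the only optimal basis at its witness. Hence different sharp bases have different witnesses, and only the starting basis can have a witness $M\le1/\Lambda$. Choose witnesses $1/\Lambda<M_1<\dots<M_r\le5\Lambda$ for the other sharp bases. We may assume $r\ge3$.

Let $X_j,Y_j$ be the values of $X,Y$ at the $j$-th of these bases. Put $a_j:=X_{j+1}-X_j$, $b_j:=Y_j-Y_{j+1}$ and $\varepsilon:=1/(2DN)$. Each of two different bases contains a column that is nonbasic in the other. Pricing each solution with the reduced costs of the other basis gives
$$
a_j-M_jb_j\ge\varepsilon\min(1,M_j),\qquad M_{j+1}b_j-a_j\ge\varepsilon\min(1,M_{j+1}).
$$
It follows that $b_j>0$ and $M_jb_j<a_j<M_{j+1}b_j$.

If $M_j\ge1$, the first inequality now gives $a_j(1-M_j/M_{j+1})\ge\varepsilon$. If $M_{j+1}\le1$, the second gives $b_j(1-M_j/M_{j+1})\ge\varepsilon$. So, for all $j<r$ with at most one exception,
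$$
(a_j+b_j)\ln(M_{j+1}/M_j)\ge\varepsilon .
$$

The optimal value is nondecreasing in $M$, so $\sum a_j\le X_r\le W$. Comparison with the starting solution at $M_1$ gives $\sum b_j\le Y_1\le Y_0$. The logarithms sum to at most $\ln(5\Lambda^2)$. By the Cauchy–Schwarz inequality,
$$
(r-2)\sqrt\varepsilon\le\sqrt{(W+Y_0)\ln(5\Lambda^2)} .
$$
There are at most $r+1$ sharp bases. ∎

We have $E\Lambda=2N$ and $EY_0=2D$. Combine the two lemmas with the inequalities of Cauchy–Schwarz and Jensen. For fixed signs, the expected length of each path in Step 1 is at most
$$
e^2\Big(3+\sqrt{2DN\,(EW+2D)\ln(20N^2)}\Big). \tag{4}
$$

The scaling and the random signs enter in bounding $W$. Let $Z$ have rows $z_1^T,\dots,z_n^T$, so that $Z^TZ=I$. The vector $y^0:=\mathbf 1-ZZ^T\mathbf 1$ satisfies $Z^Ty^0=0$ and $y_i^0=1-s_i(\Pi_Ds)_i$. Call the signs *good* if $1/2\le y_i^0\le3/2$ for all $i$. By (3),
$$
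\Pr[\text{the signs are not good}]\le2ne^{-K/16}\le2nD^{-9}. \tag{5}
$$

Suppose the signs are good. For any $f\in R^D$, the vector
$$
y:=Zf+2\|Zf\|_\infty\,y^0
$$
satisfies $Z^Ty=f$ and $0\le y_i\le4\|Zf\|_\infty$. Taking $f=\pm e_j$ shows that each artificial column can be replaced by ordinary columns at cost at most $4\Lambda$. So the optimum at $M=5\Lambda$ uses no artificial column, and Step 1 succeeds.

Taking $f=g$ gives $W\le4\Lambda\|Zg\|_\infty$. For $\tau:=\sqrt K/2$, (1) gives
$$
Ee^{\pm\tau z_i^Tg}=\prod_j(1-\tau^2z_{ij}^2)^{-1}\le(1-\tau^2|z_i|^2)^{-1}\le2 .
$$
Summing over $i$ and both signs, and using Jensen's inequality, we get $E\|Zg\|_\infty\le\ln(4n)/\tau$. Hence
$$
EW\le16N\ln(4n)/\sqrt K=O(D\ln^{3/2}D).
$$
Since $N=O(D\ln D)$, the bound (4) is $O(D^{3/2}\ln^{7/4}D)$.

Suppose the signs are not good. We still have $W\le5\Lambda Y_0$, so $EW=O(ND)$ and (4) is $O(D^2\ln^{3/2}D)$. By (5) this contributes $O(1)$ to the expectation.

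Finally consider Step 2, whose data are independent of the first block. Its system is RSI, so the equivalent program of the form $(P)$ is ESI by Lemma 3 of [AKS1]. The square submatrices of its constraint matrix are nonsingular by GP. Given that matrix, its right-hand side and objective have a joint density. So it is strongly regular, and it takes $O(D^2)$ pivots on the average, including the $D$ pivots that change its form. By (5) this also contributes $O(1)$.

The $n$ hyperplanes of Step 2 form a simple arrangement with $\sum_{j\le D}\binom nj$ cells. By Lemma A, the system is feasible with probability at most $2^{-7n/8}$. By Lemma B, Step 3 contributes $O(1)$. We have proved:

**Theorem 2:** For every GP, RSI model with $m\ge303(d+1)\ln(d+1)$,
$$
\rho_{PBM}(m,d)=O\big(d^{3/2}\ln^{7/4}(d+1)\big).
$$

## 9. Programs with Many Variables

The dual of $(P)$ has the form $(P)$ with data $(-A^T,-c,-b)$. It is RSI exactly when $(P)$ is ECSI. Both algorithms settle a program together with its dual, either by Lemma 1 or in the Completion Procedure. Applying them to the dual gives:

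**Corollary 2:** Suppose the model is ECSI, and that with probability one any $m+1$ rows of $[A^T,c]$ are independent. Then the bounds of Theorems 1 and 2 hold with $m$ and $d$ interchanged, under the correspondingly interchanged size conditions.

This covers the always feasible model in Section 8 of [AKS1], under these independence and size conditions. The bound given there is $(m+1)2^{m+1}$.

**Corollary 3:** For strongly regular ESI models, and for all $m$ and $d$, there is a pivoting algorithm whose expected number of pivots, after the rescaling of Lemma 2, is
$$
O\big(\Delta+\Delta^2e^{-\max(m,d)/(108\Delta)}\big).
$$

**Proof:** If $\max(m,d)\ge200(\Delta+1)$, apply the EBE algorithm to $(P)$ or to its dual. Otherwise the exponential factor exceeds $e^{-4}$, and the quadratic bound applies. ∎

## 10. Summary and Discussion

The table compares the bounds for $m\ge d$.

| Algorithm | Model | Range of $m$ | Expected pivots |
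|---|---|---|---|
| Parametric CBC [AKS1] | weakly regular, RSI | all | at most $(d+1)2^{d+1}$ |
| Lexicographic [AKS2], [AM], [To] | strongly regular, ESI | all | $O(d^2)$ |
| PBM, after scaling | GP, RSI | $m\ge303D\ln D$ | $O(d^{3/2}\ln^{7/4}D)$ |
| EBE, after scaling (quadratic programming pivots) | GP, RSI | $m\ge200D$ | $O(d+d^2e^{-m/(108d)})$ |

Three limitations should be kept in mind.

First, the results concern pivots. The scaling depends only on the unoriented hyperplanes, so one computation serves all $2^m$ choices of signs. But the bound of [DR] on its cost exceeds the cost of $d^2$ pivots, and we claim no improvement in total arithmetic.

Second, as [AKS1] point out, highly unbalanced sign-invariant programs are almost always infeasible or unbounded. Our algorithms exploit this, and we prove nothing conditional on the existence of an optimum. Indeed, for good signs the vector $y^0$ of Section 8 is already a positive dependency. The content of Theorem 2 is that ordinary Simplex paths find one in a subquadratic number of steps, however ill conditioned the data are.

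Third, when $m/d$ stays between two positive constants, Corollary 3 is still quadratic. The obstacle is the heavy rows in (2). If the rows form $D$ groups of $K$ nearly parallel vectors, a random set meets a fraction $K2^{-K}$ of the groups in a single row on the average, and such a row is typically heavy. Whether a subquadratic bound holds for all sign-invariant programs with $m=d$ remains open.

## APPENDIX

**Lemma A:** If $D\ge2$ and $k\ge100D$, then $\sum_{j\le D+1}\binom{k+D+1}{j}\le2^{k/8}$.

**Proof:** Put $x:=k/(D+1)$, so that $x\ge64$. The sum is at most $(e(x+1))^{D+1}$, and $e(x+1)\le2^{x/8}$ for $x\ge64$. ∎

**Lemma B:** In a GP, RSI model with $m\ge n\ge100D$, suppose the Completion Procedure is called on an event of probability at most $2^{-3n/4}$. Then it contributes $O(1)$ to the expected number of pivots.

**Proof:** Bland's rule repeats no basis. So test $k$ takes at most $\binom{k+D+1}{D+1}\le2^{k/8}$ pivots. In the same way, the four final phases take $O(2^{m/8})$ pivots.

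By Gordan's theorem, the first $k$ rows have no positive dependency only if some $\xi$ satisfies $s_iu_i^T\xi>0$ for all $i\le k$. The $k$ hyperplanes $u_i^T\xi=0$ cut $R^D$ into at most $\sum_{j\le D}\binom kj$ cells. For $k\ge n$ this event therefore has probability at most $2^{-7k/8}$.

Test $k+1$ is made only on this event, and the final phases are made only on this event with $k=m$. So the expected cost is at most
$$
2^{-3n/4}2^{n/8}+\sum_{k\ge n}2^{-7k/8}2^{(k+1)/8}+O(2^{-7m/8}2^{m/8})=O(1).
$$
No independence between the calling event and the data is needed. ∎

**Lemma C:** Let $V$ satisfy (1) with $K\ge32$, and let any $D$ of its rows be independent. For a uniformly random set $S$ of rows, $E\,h(S)\le4De^{-K/27}$.

**Proof:** Let $G:=V_S^TV_S$, and let $\nu$ be the number of eigenvalues of $G$ below $1/4$. We first show that $h(S)\le4\nu$.

We may assume $|S|\ge D$. Let $\mu_j$ and $f_j$ be the eigenvalues and orthonormal eigenvectors of $G$. Then
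$$
\ell_i(S)=\sum_j(v_i^Tf_j)^2/\mu_j .
$$
The terms with $\mu_j\ge1/4$ total at most $4|v_i|^2\le1/4$. So for a heavy row the remaining terms total more than $1/4$. Summed over all $i\in S$, the remaining terms total exactly $\nu$. Hence $h(S)\le4\nu$.

To bound $E\nu$ we use Lemma 3.4 of [Tr]. It states that independent random symmetric matrices $X_i$ satisfy
$$
E\operatorname{tr}\exp\Big(\sum X_i\Big)\le\operatorname{tr}\exp\Big(\sum\log Ee^{X_i}\Big).
$$
Put $\tau:=(K\ln2)/2$. Let $X_i:=-\tau v_iv_i^T$ if $i\in S$, and $X_i:=0$ otherwise. By concavity, $1-e^{-\tau t}\ge Kt/4$ for $0\le t\le2/K$. Therefore
$$
\log Ee^{X_i}\preceq Ee^{X_i}-I=-\frac{1-e^{-\tau|v_i|^2}}{2|v_i|^2}\,v_iv_i^T\preceq-\frac K8\,v_iv_i^T .
$$
By (1) and the monotonicity of the trace exponential, $E\operatorname{tr}e^{-\tau G}\le De^{-K/8}$. Since $\nu\le e^{\tau/4}\operatorname{tr}e^{-\tau G}$, we obtain
$$
E\nu\le De^{-(1-\ln2)K/8}\le De^{-K/27}.\qquad ∎
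$$
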